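# POLAR: Polynomial Decision Rules Determine When Online Dispatching Can Reach Zero Violation

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper asks how long the horizon must be before an online dispatcher can meet its constraints exactly in expectation. With Slater constant $\delta$, pessimistic algorithms such as POND need order $\delta^{-2}$ slots. We show that if the traffic is known to accuracy $O(\delta)$, the answer is $\Theta(\delta^{-2+2/d})$, where $d$ is the least degree of a feasible polynomial decision rule. Every degree occurs. We also determine the regret of such policies up to logarithmic factors whenever it exceeds $O(\sqrt T)$. Finally, we construct fixed finite systems, with no traffic forecast, whose minimax violations are $\Theta(T^{1/4}),\Theta(T^{1/3}),\Theta(T^{3/8}),\dots$

## 1 Introduction

An online dispatcher assigns each arriving job to a server while it is still learning arrival rates, budgets and rewards. Call centers, hospital wards and data centers often provision their resources from a forecast and add a safety margin comparable to the forecast error. The resulting system is feasible, but the right routing depends on an error that takes a long time to measure.

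Liu, Li, Shi and Ying [1] studied dispatching over $T$ slots under constraints on expected cumulative loads. Their algorithm, POND, has $O(\sqrt T)$ regret and $O(1)$ violation. It tightens every constraint by $\epsilon\asymp1/\sqrt T$ and requires a Slater constant $\delta\ge4\epsilon$. The guarantee therefore begins at $T\asymp\delta^{-2}$, and its constant violation bound has order $\delta^{-1}\log(1/\delta)$.

This threshold looks unavoidable, since $\delta^{-2}$ samples are needed to estimate a rate to within $\delta$. We ask what happens before it. *Can a dispatcher satisfy constraints that it has not had time to learn?*

It often can, and an integer attached to the system says how early. The *degree* $d$ is the least degree of a polynomial that maps each possible forecast error to a feasible adjustment of the flows. Our contributions are as follows.

- **Algorithm.** We introduce POLAR (POLynomial Adjustment of Routing). It learns rewards optimistically and evaluates a polynomial rule on independent bounded estimates of the forecast error. These estimates may be almost pure noise, but their products have nearly the right means.

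- **Theory.** Zero violation becomes possible at $T\asymp\delta^{-2+2/d}$. Before that, every policy has violation $\Omega(\delta T)$, the same order as static routing. A second degree determines the regret.

  | Degree | Horizon needed for zero violation | Largest minimax violation over all $T$ |
  |---|---|---|
  | $1$ | $O(1)$ | $O(\delta)$ |
  | $2$ | $\Theta(\delta^{-1})$ | $\Theta(1)$ |
  | $3\le d<\infty$ | $\Theta(\delta^{-2+2/d})$ | $\Theta(\delta^{-1+2/d})$ |
  | $\infty$ | $\delta^{-2+o(1)}$ | $\delta^{-1+o(1)}$ |

- **Examples.** Every finite degree occurs with two job types and two servers. For $d\ge2$, these examples have the regret–violation frontier $\mathcal R\,\mathcal V^{d-1}\approx T^{d/2}$. For each $d\ge2$ we also give one fixed system, with no forecast or Slater assumption, whose minimax violation is $\Theta(T^{(d-2)/(2d-2)})$.

We use the regret and violation of [1], so all guarantees concern expected loads. We take the constraint weights to be known constants, as in the experiments of [1].

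### 1.1 Related work

The closest work falls into three groups.

- **Constrained online learning.** POND was extended to linear bandits in [2], which obtains zero violation after a burn-in polynomial in $1/\delta$ and leaves the sharp dependence on $\delta$ open. Kim and Lee [3] obtain zero violation in online convex optimization. Both use a tightness of order at least $1/\sqrt t$, which exceeds the slack when $t\ll\delta^{-2}$. Without Slater's condition, recent violation bounds are $\tilde O(\sqrt T)$ [4, 5, 6]. These papers cover broader models and use no forecast. Infinite families of regret exponents are known to arise from continuous type distributions [7], whereas finite partial monitoring has only four rates [8]. Our exponents arise with finitely many types and linear constraints.

- **Adjustable robust optimization.** Affine decision rules were introduced there in [9], and polynomial hierarchies were studied in [10]. In that literature the uncertainty is observed, and the degree is restricted for tractability. Here the uncertainty cannot be measured, and the horizon itself restricts the degree.

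- **Unbiased estimation.** Estimating a polynomial by products of independent samples is classical [11] and underlies the estimation of nonsmooth functionals [12, 13]. Bernoulli factories impose the further requirement that outputs be valid probabilities [14, 15], and [14] uses analytic continuation to limit what they can do. We borrow both ideas.

## 2 System Model, POLAR, and Main Results

There are $N$ job types, $M$ servers and $K$ constraints. An *activity* $a=(i,j)$ sends a type-$i$ job to server $j$. The traffic $\xi(t)=(\Lambda(t),\rho(t))$ consists of arrivals $\Lambda_i(t)$ and requirements $\rho_k(t)$. It is i.i.d. with unknown mean $\theta=(\lambda,\rho)$. Each job must be dispatched on arrival, and $\rho(t)$ is revealed at the end of the slot. Activity $a$ yields a random reward with unknown mean $r_a$, observed when the activity is used.

Let $W$ be the known $K\times NM$ matrix of weights. The fluid problem is

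$$
\mathrm{OPT}(\theta)=\max_{x\in P(\theta)}r\cdot x,\qquad
P(\theta)=\Big\{x\ge0:\ \sum_jx_{ij}=\lambda_i\ \ \forall i,\quad Wx\le\rho\Big\}.
$$

It includes capacity, fairness and budget constraints.

*Forecast.* The dispatcher knows $T$ and knows that

$$
\theta=\theta^\circ+\delta u\quad\text{for some }u\in U.
$$

The forecast $\theta^\circ=(\lambda^\circ,\rho^\circ)$ and the compact set $U$ are fixed, and $\delta$ is small. We write $u_i$ for the arrival coordinates of $u$ and $\tilde u_k$ for its requirement coordinates. Safety margins are included in $U$.

Fix $x^\circ$ in the relative interior of $P^\circ=P(\theta^\circ)$. Call activity $a$ *idle* if $x^\circ_a=0$, and constraint $k$ *tight* if $(Wx^\circ)_k=\rho^\circ_k$. These equalities then hold throughout $P^\circ$. For bounded $y$ and small $\delta$, the flow $x^\circ+\delta y$ is feasible exactly when $y$ belongs to

$$
Y(u)=\Big\{y:\ \sum_jy_{ij}=u_i\ \ \forall i,\quad y_a\ge0\ \ (a\text{ idle}),\quad (Wy)_k\le\tilde u_k\ \ (k\text{ tight})\Big\}.\tag{1}
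$$

*Decision rules.* A *rule* is a bounded Borel map with $y(u)\in Y(u)$ for all $u\in U$. It is *strict* if the last inequalities in (1) hold with a uniform positive margin.

- For $1\le\ell<\infty$, an *$\ell$-rule* is a rule given by polynomials of degree at most $\ell$ whose idle coordinates are constant. Every rule counts as an $\infty$-rule.
- The *degree* $d\in\{1,2,\dots,\infty\}$ of the system is the least $\ell$ for which an $\ell$-rule exists.
- For a vertex $v$ of $P^\circ$ and $1\le h\le\ell<\infty$, an *$(h,\ell)$-rule at $v$* is an $\ell$-rule with $\deg y_a\le h$ whenever $v_a=0$.
- For $d\le\ell<\infty$, let $h(\ell)\le d$ be the least $h$ such that every vertex has an $(h,\ell)$-rule.

In the language of [9], idle flows are here-and-now variables and the other flows are adjustable.

### 2.1 POLAR

A *plan* is a vector $x\ge0$ with row sums $\lambda^\circ_i$. To *use* a plan is to send each type-$i$ job to server $j$ with probability $x_{ij}/\lambda_i^\circ$. If the plan is chosen before the slot, the conditional mean flow on $a=(i,j)$ is

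$$
x_a\,(1+\delta u_i/\lambda_i^\circ).\tag{2}
$$

POLAR takes an $(h,\ell)$-rule $y^v$ at each vertex $v$. We may assume that $\sum_jy^v_{ij}(u)=u_i$ holds as a polynomial identity. To arrange this, replace one coordinate with $v_a>0$ in each row by $u_i$ minus the other coordinates of that row. The polynomials

$$
q^v_{ij}(u)=y^v_{ij}(u)-v_{ij}u_i/\lambda_i^\circ
$$

then have zero row sums. For a large constant $A$, set

$$
T_1=\lfloor T/3\rfloor,\quad T_3=T-2T_1,\quad n=\lfloor T_1/\ell\rfloor,\quad
\sigma=1+\frac1{\delta\sqrt T},\quad \alpha=A\delta(A\sigma)^h .
$$

**Algorithm 1 (POLAR).**

1. **Learn the rewards ($T_1$ slots).** Give an activity with $s\ge1$ observed rewards and empirical mean $\bar r$ the MOSS index [16] $\bar r+\sqrt{(4/s)\log^+(T/s)}$. An unobserved activity has index $1$. In slot $t$, use a vertex $x(t)$ of $P^\circ$ maximizing $\hat r(t)\cdot x$, where $\hat r(t)$ is the vector of indices. Afterwards, let $v=x(t)$ for a uniformly random $t\le T_1$.

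2. **Measure the traffic ($T_1$ slots).** Use $v$. On each of $\ell$ disjoint blocks of $n$ slots, run a counter that sums $\xi(t)-\theta^\circ$ and *freezes* as soon as its Euclidean norm exceeds $A(\sqrt T+\delta T)$. Divide the final values by $\delta n$ to obtain $\hat u^{(1)},\dots,\hat u^{(\ell)}$.

3. **Adjust ($T_3$ slots).** Write each monomial of $q^v$ with its factors in a fixed order, and evaluate its $s$-th factor at $\hat u^{(s)}$. Call the resulting vector $\hat q$. Use
$$
z=(1-\alpha)v+\alpha x^\circ+\frac{\delta T}{T_3}\,\hat q .
$$

The term $\alpha x^\circ$ makes room for the fluctuations of $\hat q$ on activities that $v$ does not use. It is the source of the additional regret.

### 2.2 Main Results

Let $X_a$ be the total number of jobs dispatched by activity $a$. As in [1], regret and violation are

$$
\mathcal R=T\cdot\mathrm{OPT}(\theta)-r\cdot\mathbb EX,\qquad
\mathcal V=\sum_k\big((W\,\mathbb EX)_k-T\rho_k\big)^+ .
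$$

An *instance* consists of reward distributions and a traffic distribution with mean in $\theta^\circ+\delta U$. Let $\mathcal V^*(T,\delta)$ be the infimum over policies of the supremum of $\mathcal V$ over instances.

**Theorem 1 (Informal Statement).** *For finite $d$, the minimax violation drops from order $\delta T$ to zero at $T\asymp\delta^{-2+2/d}$. Beyond this point, let $\ell$ be the largest integer with $T\gtrsim\delta^{-2+2/\ell}$. The best regret under zero violation is $O(\sqrt T)$ if $h(\ell)=1$, and $\tilde\Theta\big(\sqrt T(\delta\sqrt T)^{1-h(\ell)}\big)$ otherwise.*

Theorems 2 and 3 give the precise statements. Theorem 4 treats systems without a forecast.

## 3 Proof of the Horizon, Regret and Violation Trade-off

### 3.1 Preliminaries

**Assumption 1.** Rewards lie in $[0,1]$. They are i.i.d. for each activity and independent of the traffic and of other activities.

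**Assumption 2.** For an integer $C_0$, we have $\Lambda_i(t)\in\{0,\dots,C_0\}$ and $|\rho_k(t)|\le C_0$. Also $0<\lambda_i^\circ<C_0$ and $|\rho^\circ_k|<C_0$.

**Assumption 3.** For some $\delta_0>0$, the set $P(\theta^\circ+\delta u)$ is nonempty for all $u\in U$ and $0\le\delta\le\delta_0$.

Constants $c,C>0$ may depend on the system and on $\ell$, but not on $\delta$, $T$ or the instance. We use Hoffman's bound [18]: the distance from a point to a nonempty polyhedron $\{x:Gx\le g\}$ is at most the point's largest constraint violation times a constant depending only on $G$. It gives

$$
|\mathrm{OPT}(\theta)-\mathrm{OPT}(\theta^\circ)|\le C\delta.\tag{3}
$$

By Assumption 3, the least-norm point of $Y(u)$ defines a rule, so $d$ is well defined. If some constraint is tight and a strict rule exists, every instance has Slater constant $\Theta(\delta)$. The flow $x^\circ+\delta y(u)$ gives the lower bound, and Hoffman's bound gives the upper bound.

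Call the system *regular* if, for each kind of rule in Section 2, a strict rule exists whenever a rule does. Adding a margin $\gamma\ge0$ to every $\tilde u_k$ gives a regular system for all but countably many $\gamma$. Indeed, a rule for one margin yields a strict rule for every larger margin, so each kind of rule has at most one exceptional $\gamma$.

**Theorem 2.** *Under Assumptions 1–3, the following hold for all sufficiently small $\delta$.*

*(a) For every finite $\ell$ with $2\le\ell\le d$, there is $c>0$ such that $\mathcal V^*(T,\delta)\ge c\,\delta T$ whenever $T\le c\,\delta^{-2+2/\ell}$.*

*(b) If a strict $d$-rule exists, then $\mathcal V^*(T,\delta)=0$ whenever $T\ge C\delta^{-2+2/d}$. Without strictness, for each fixed $\eta>0$ we have $\mathcal V^*(T,\delta)\le\eta\,\delta T$ whenever $T\ge C_\eta\delta^{-2+2/d}$.*

By (2), always using $x^\circ$ gives $\mathcal V\le C\delta T$. Theorem 2 therefore implies the table in the introduction for regular systems.

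**Theorem 3.** *Suppose also that the system is regular. Let $d\le\ell<\infty$ and $h=h(\ell)$. The following hold for all sufficiently small $\delta$.*

*(a) If $T\ge C\delta^{-2+2/\ell}$, then on every instance POLAR has*
$$
\mathcal V=0,\qquad \mathcal R\le C\,\delta T\Big(1+\frac1{\delta\sqrt T}\Big)^{h}.
$$

*(b) Suppose $h\ge2$ and $T\le c\,\delta^{-2+2/(\ell+1)}$. If a policy has $\mathcal V\le c\,\delta T$ on every instance, then on some instance*
$$
\mathcal R\ge c\,\delta T\big(\delta\sqrt{T\log(1/\delta)}\big)^{-h}.
$$
*This holds even if the rewards are deterministic and known.*

Where both parts apply, they match within a factor $O(\log^{h/2}(1/\delta))$.

### 3.2 Outline of the Proofs of Theorems 2 and 3

A nearly unbiased estimate of $u$ has size about $1/(\delta\sqrt T)$. A degree-$\ell$ adjustment with mean of order $\delta T$ therefore reroutes about $\delta T/(\delta\sqrt T)^\ell$ jobs. Three different budgets limit this number.

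- Any activity carries $O(T)$ jobs. This permits degree $\ell$ exactly when $T\gtrsim\delta^{-2+2/\ell}$.
- An activity unused by the optimal vertex carries $O(\mathcal R^++\delta T)$ jobs on average. This ties its degree to the regret.
- An idle activity carries $O(\delta T)$ jobs on average. This permits only degree zero.

Sections 3.3 and 3.4 show that POLAR attains these limits. Section 3.5 shows that the expected flows of any policy are close to polynomials that obey them.

### 3.3 Constraint Violations

In this subsection, constants do not depend on $A$. We take $A$ sufficiently large and assume

$$
T\ge3\ell,\qquad \delta(A\sigma)^\ell\le A^{-3}.\tag{4}
$$

In particular, $A\delta\le\alpha\le A^{-2}$.

**Lemma 1.** *The vectors $\hat u^{(1)},\dots,\hat u^{(\ell)}$ are i.i.d. and independent of the first phase. They satisfy $|\hat u^{(s)}|\le CA\sigma$, and their mean $u'$ satisfies $|u'-u|\le C/A^2$.*

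The proof is in Appendix A.

**Lemma 2.** *The vector $z$ is always a plan. Moreover, with $\alpha'=\alpha T_3/T$ and $\bar x=(1-\alpha')\mathbb Ev+\alpha'x^\circ\in P^\circ$,*

$$
\mathbb EX=T\bar x+\delta T\,\mathbb E\,y^v(u)+O(\delta T/A^2).\tag{5}
$$

*Proof.* The substitution defining $\hat q$ is linear in the polynomial, so $\hat q$ has zero row sums. Lemma 1 gives $|\hat q_a|\le C(A\sigma)^{\deg q^v_a}$. Since $T/T_3\le3$, nonnegativity follows in three cases.

- If $a$ is idle, then $\hat q_a$ is the nonnegative constant $y^v_a$.
- If $a$ is not idle and $v_a=0$, the adjustment has size at most $C\delta(A\sigma)^h=C\alpha/A\le\alpha x^\circ_a$.
- If $v_a>0$, it has size at most $C\delta(A\sigma)^\ell\le CA^{-3}\le(1-\alpha)v_a$. This holds uniformly because there are finitely many vertices.

Independence gives $\mathbb E[\hat q\mid v]=q^v(u')$. The choice of $v$ gives $\mathbb E\sum_{t\le T_1}x(t)=T_1\mathbb Ev$. Summing (2) over all slots therefore yields

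$$
\mathbb EX_a=T\Big(1+\frac{\delta u_i}{\lambda_i^\circ}\Big)\big(\bar x_a+\delta\,\mathbb Eq_a^v(u')\big).
$$

Now $q^v_a(u')=y^v_a(u)-v_au_i/\lambda_i^\circ+O(A^{-2})$ and $\bar x_a=\mathbb Ev_a+O(\alpha)$. On expanding the product, the terms containing $u_i/\lambda_i^\circ$ cancel up to $O(\delta T(\alpha+\delta))$. This proves (5). ∎

Suppose the rules $y^v$ have margin $\gamma\ge0$. For a tight constraint, $(W\bar x)_k=\rho_k^\circ$, so (1) and (5) give

$$
(W\mathbb EX)_k-T\rho_k\le\delta T\,(C/A^2-\gamma).
$$

For any other constraint, $\bar x$ has slack at least $c\alpha'\ge cA\delta/3$ relative to $\rho_k^\circ$. This dominates the remaining $O(\delta)$ terms when $A$ is large. Hence

$$
\mathcal V\le K\delta T\,(C/A^2-\gamma)^+.\tag{6}
$$

### 3.4 Regret

**Lemma 3.** *For small $\delta$, we have $\mathrm{OPT}(\theta^\circ)-r\cdot\mathbb Ev\le C/\sqrt T$.*

This is a standard MOSS argument, given in Appendix B. Combining it with (3) and (5), we obtain

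$$
\mathcal R\le C(\sqrt T+\alpha T+\delta T)\le CA^{h+1}\,\delta T\sigma^h,\tag{7}
$$

where the last step uses $\delta T\sigma=\delta T+\sqrt T$.

### 3.5 Every Policy Is Nearly a Polynomial Rule

For $u\in U$, let the coordinates of $\xi(t)$ be independent, each supported on the two endpoints of its range, with mean $\theta^\circ+\delta u$. Write $\mathbb E_u$ for the resulting expectation. Over $T$ slots, any two of these traffic laws have Kullback–Leibler divergence $O(\delta^2T)$. They cannot be told apart when $T=o(\delta^{-2})$.

Fix a policy, the reward distributions and a point $u_0\in U$.

**Lemma 4.** *Suppose $\mathbb E_{u_0}X_a\le B$, where $0<B\le C_0T$. Put $p=2+\log(C_0T/B)$ and $s=\delta\sqrt{pT}$. If $s\le c$, then for each integer $m\ge1$ there is a polynomial of degree less than $m$ within $C_mBs^m$ of $\mathbb E_uX_a$, uniformly on $U$.*

The proof, in Appendix C, needs only that the coordinates varying with $u$ have variance bounded below.

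Call a map *$\zeta$-feasible* if it satisfies every condition in (1) up to additive error $\zeta$, at every $u\in U$.

**Lemma 5.** *If a finite-dimensional linear space of polynomial maps contains a $\zeta$-feasible map for every $\zeta>0$, then it contains a rule.*

The proof is in Appendix D.

Suppose the policy has $\mathcal V\le\zeta\delta T$ for every $u$, with $\zeta\le1$. Flow conservation and $X\ge0$ show that

$$
y^\pi(u)=\frac{\mathbb E_uX-Tx^\circ}{\delta T}\tag{8}
$$

is $\zeta$-feasible. Hoffman's bound also gives

$$
\operatorname{dist}(\mathbb E_uX/T,\,P^\circ)\le C\delta.\tag{9}
$$

Put $s_*=\delta\sqrt{T\log(1/\delta)}$ and suppose it is small. Lemma 4 has two consequences.

- **(F1)** For each $m\ge1$, every coordinate of $y^\pi$ is within $C_m\delta^{m-1}T^{m/2}$ of a polynomial of degree less than $m$. This follows by taking $B=C_0T$.
- **(F2)** Every idle coordinate of $y^\pi$ is within $Cs_*$ of a constant. This follows by taking $m=1$ and $B=C\delta T$, as (9) permits.

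### 3.6 Proving Theorems 2 and 3

*Upper bounds for finite degree.* We have
$$
\delta\sigma^\ell\le2^\ell\big(\delta+\delta^{1-\ell}T^{-\ell/2}\big).
$$
So for any fixed $A$, condition (4) holds when $\delta$ is small and $T\ge C\delta^{-2+2/\ell}$ with $C$ large.

For Theorem 2(b), take $h=\ell=d$ and use the same rule at every vertex. For Theorem 3(a), use strict $(h,\ell)$-rules, which exist by regularity. Both claims follow from (6) and (7) by choosing $A$ large.

*Upper bound for infinite degree.* Let $y$ be a rule with margin $\gamma\ge0$. Use $x^\circ$ for $\lfloor T/2\rfloor$ slots, and let $\hat u$ be a point of $U$ nearest to the average of $(\xi(t)-\theta^\circ)/\delta$ over those slots. Then $\mathbb E|\hat u-u|\le C/(\delta\sqrt T)$. In the remaining slots use

$$
x^\circ_{ij}+\frac{\delta T}{\lceil T/2\rceil}\big(y_{ij}(\hat u)-x^\circ_{ij}\hat u_i/\lambda_i^\circ\big),
$$

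which is a plan for small $\delta$. By (2),
$$
\mathbb EX=Tx^\circ+\delta T\,\mathbb Ey(\hat u)+O(\delta^2T+\sqrt T).
$$
Constraints that are not tight hold for small $\delta$. Each tight constraint is exceeded by at most $\delta T\big(C\delta+C/(\delta\sqrt T)-\gamma\big)$. This proves Theorem 2(b) for $d=\infty$.

*Theorem 2(a).* Suppose $T\le c\delta^{-2+2/\ell}$ and $\mathcal V\le c\delta T$ for all $u$. Then $s_*\to0$ as $\delta\to0$. By (F1) with $m=\ell$ and by (F2), some polynomial map of degree at most $\ell-1$, with constant idle coordinates, is $(c+Cc^{\ell/2}+Cs_*)$-feasible. No $(\ell-1)$-rule exists, so this contradicts Lemma 5 when $c$ and $\delta$ are small.

*Theorem 3(b).* Choose a vertex $v$ with no $(h-1,\ell)$-rule, and deterministic rewards $r$ for which $v$ is the unique maximizer on $P^\circ$. Total flow is constant on $P^\circ$, so we can scale and shift $r$ into $[0,1]^{NM}$. Writing points as convex combinations of vertices shows that
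$$
|v-x|\le C\,r\cdot(v-x)\qquad(x\in P^\circ).
$$
Let $\mathcal R$ be the regret at $u_0$. Together with (3) and (9), this inequality gives

$$
\mathbb E_{u_0}X_a\le B:=\min\{C_0T,\ C(\mathcal R^++\delta T)\}\qquad\text{whenever }v_a=0.
$$

Again $s_*\to0$. Since $B\ge\delta T$, Lemma 4 puts these coordinates of $y^\pi$ within $CBs_*^h/(\delta T)$ of polynomials of degree at most $h-1$. For the idle coordinates use (F2) instead. For coordinates with $v_a>0$, use (F1) with $m=\ell+1$.

The resulting map satisfies the degree restrictions of an $(h-1,\ell)$-rule at $v$. It is $\zeta$-feasible with
$$
\zeta=c+Cc^{(\ell+1)/2}+Cs_*+\frac{CBs_*^h}{\delta T}.
$$
By Lemma 5, $\zeta$ is bounded below by a positive constant. For small $c$ and $\delta$, this forces $\mathcal R^++\delta T\ge c'\delta Ts_*^{-h}$. Since $s_*\to0$, the claim follows. ∎

## 4 Examples

### 4.1 One Constraint per Server

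**Proposition 1.** *If the constraints are $\sum_iw_{ij}x_{ij}\le\rho_j$, one per server, with all $w_{ij}>0$, then $d\in\{1,\infty\}$.*

*Proof.* Let $y$ be an $\ell$-rule with $\ell$ finite. We construct an affine rule $y'$ with the same idle coordinates. In each component of the bipartite graph of non-idle activities, choose a spanning tree and a root server. Choose a root that is not tight if there is one.

Set the non-idle coordinates outside the tree to zero. Working from the leaves, solve for the tree coordinates so that all row sums are correct and $(Wy')_j=\tilde u_j$ at every server other than the root. The solution is affine in $u$.

Only a tight root could violate (1), and in that case every server in its component is tight. If it does, then $y(u)-y'(u)$, restricted to the component, has zero row sums and zero idle coordinates. It adds nonpositive load to every server and negative load to the root. Adding a small multiple of it to $x^\circ$ gives a point of $P^\circ$ at which the root has slack, a contradiction. ∎

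Infinite degree does occur. Take one type with rate $1/2$ and two servers with unit weights and requirements $1/2+\delta(\gamma-p)$ and $\delta(\gamma+p)$. Here $p\in[0,1]$ is unknown and $0<\gamma<1/2$. The adjustment on the idle activity must be within $\gamma$ of $p$, so it cannot be constant.

### 4.2 Every Degree with Two Servers

Fix $d\ge1$ and $0<\gamma<2^{-d}$. There are two job types, each of rate $1/2$, and two servers. Each constraint bounds the total load of one server. For an unknown $p\in[0,1]^d$, the budgets are as follows.

- Server 1 has $d$ budgets, with means $\frac12+\delta(p_m+\gamma)$ for $m=1,\dots,d$.
- Server 2 has two budgets, with means $\frac12+\delta\gamma$ and $\frac12+\delta(d-1-\sum_mp_m+\gamma)$.

All constraints are tight and no activity is idle. With $f=y_{11}+y_{21}$, the inequalities in (1) become

$$
\max\Big\{0,\ \sum_mp_m-d+1\Big\}-\gamma\ \le\ f(p)\ \le\ \min_mp_m+\gamma .
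$$

The product $f=p_1\cdots p_d$ satisfies them with margin $\gamma$.

No lower degree works, by the usual argument for the AND function (see [19]). On $\{0,1\}^d$, any solution is within $\gamma$ of the product. Its alternating sum over the cube is therefore within $2^d\gamma<1$ of $\pm1$. That sum vanishes for every polynomial of degree less than $d$. Thus the system has degree $d$.

The two vertices of $P^\circ$ are the two matchings of types to servers. At the vertex with $v_{12}=v_{21}=0$ we have $f=y_{21}-y_{12}$, and the other vertex is symmetric. Hence $h(\ell)=d$ for all $\ell\ge d$, and the system is regular.

This gives a regret–violation frontier. Let $d\ge2$ and $V=T^\nu$ with $\frac{d-2}{2d-2}<\nu<\frac12$. The best regret that can be guaranteed for all $\delta\le T^{-1/2}$, subject to $\mathcal V\le V$, is

$$
\tilde\Theta\big(T^{d/2}/V^{d-1}\big).
$$

For the upper bound, if $\delta\le V/(CT)$, run the first phase of POLAR throughout. This has regret $O(\sqrt T)$ and violation $O(\delta T)$. For larger $\delta$, apply Theorem 3(a) with $\ell=d$. For the lower bound, apply Theorem 3(b) with a sufficiently large fixed $\ell$ and $\delta=V/(cT)$.

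### 4.3 Fixed Systems without a Forecast

The small parameter can also be the unknown rate of a rare job type. Fix $d\ge2$. There are two servers and job types $\star,0,1,\dots,d$. Type $\star$ arrives once per slot, and each other type arrives at most once per slot. Put

$$
\delta=\lambda_0,\qquad g_m=\lambda_m-\tfrac12,\qquad f=(x_{\star1}-\tfrac12)/\kappa,\qquad\kappa=9^{-d}/4 .
$$

The constraints are

$$
0\le f\le g_m\le\delta\quad(m=1,\dots,d),\qquad f\ge\sum_mg_m-(d-1)\delta.\tag{10}
$$

Since $\lambda_i=x_{i1}+x_{i2}$, these are fixed linear constraints on $x$. They are feasible exactly when $0\le g_m\le\delta$ for all $m$. A solution is then $f^*=\delta^{1-d}\prod_mg_m$, with $f^*=0$ if $\delta=0$.

**Theorem 4.** *Over all traffic distributions for which (10) is feasible, the minimax violation is $\Theta(T^{(d-2)/(2d-2)})$.*

*Proof of the lower bound.* Take independent arrivals with $\delta=cT^{-d/(2d-2)}$ and $g=\delta u$, where $u\in\{0,1\}^d$. Let $f(u)=(\mathbb E_uX_{\star1}/T-\frac12)/\kappa$. If the violation is at most $V$ for every $u$, then (10) gives $|f(u)-\delta\prod_mu_m|\le V/T$.

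By Lemma 4, $f$ is within $C(\delta\sqrt T)^d=Cc^{d-1}\delta$ of a polynomial of degree less than $d$. Taking the alternating sum gives $\delta\le2^d(V/T+Cc^{d-1}\delta)$. For small $c$, we conclude that $V\ge2^{-d-1}\delta T$.

*Proof of the upper bound.* Only the routing of type $\star$ matters. During the first $\lfloor T/2\rfloor$ slots, route it by a fair coin and observe $2d-1$ disjoint blocks of length $n=\lfloor T/(4d)\rfloor$. Let $N_1,\dots,N_{d-1}$ count the type-$0$ arrivals in the first $d-1$ blocks, and set

$$
J=\prod_{s=1}^{d-1}\frac{n+1}{N_s+1}.
$$

On the $m$-th remaining block, sum $\Lambda_m(t)-\frac12$ with a counter that freezes when its absolute value exceeds $8nJ^{-1/d}$. Divide by $n$ to get $\hat g_m$. Since $J^{1/d}\le2n$, we have $|\hat g_m|\le9J^{-1/d}$. Thus $\hat f=J\prod_m\hat g_m$ satisfies $|\hat f|\le9^d$.

In the second half, send type $\star$ to server 1 with probability $\frac12+\kappa\hat fT/\lceil T/2\rceil\in[0,1]$. The resulting violation is at most $CT|\mathbb E\hat f-f^*|$.

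By Wald's identity and independence of the blocks,
$$
\mathbb E[\hat f\mid J]=J\,\phi(J)\prod_mg_m,
$$
where $0\le\phi\le1$ and $1-\phi$ is at most the sum of the conditional freezing probabilities. This settles the case $\delta=0$.

For $\delta>0$, put $\omega=n\delta^{2-2/d}\le n\delta$. Let $\mathcal G$ be the event that $N_s+1\ge(n+1)\delta/4$ for every $s$. We have the identity

$$
\frac{n+1}{k+1}\,\mathbb P(N_s=k)=\frac1\delta\,\mathbb P\big(\mathrm{Bin}(n+1,\delta)=k+1\big).
$$

Summing over $k$ and applying Chernoff's bound gives

$$
\delta^{1-d}(1-e^{-\omega/4})^{d-1}\le\mathbb E[J\mathbf 1_{\mathcal G}]\le\mathbb EJ\le\delta^{1-d}.
$$

On $\mathcal G$, the freezing threshold is at least $2n\delta^{1-1/d}$. The total drift of each counter is at most $n\delta\le n\delta^{1-1/d}$. Hoeffding's maximal inequality therefore gives $1-\phi\le2de^{-2\omega}$ on $\mathcal G$. Since $f^*\le\delta$,

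$$
|\mathbb E\hat f-f^*|\le C\delta e^{-\omega/4}=C(\omega/n)^{d/(2d-2)}e^{-\omega/4}\le CT^{-d/(2d-2)}.
$$

Multiplying by $T$ completes the proof. ∎

## 5 Conclusion

Below the $\delta^{-2}$ threshold of pessimistic algorithms, a horizon of order $\delta^{-2+2/\ell}$ is exactly what is needed to implement decision rules of degree $\ell$. This determines when zero violation becomes possible, how large the best constant violation is, and what regret must be paid. It also produces infinitely many minimax exponents among fixed finite systems.

These results describe expected loads. Near the threshold, the realized loads of POLAR may fluctuate on the scale of $T$. We have not closed the logarithmic gap in Theorem 3 or identified the subpolynomial factor for infinite degree.

## Appendix A: Proof of Lemma 1

Each counter is the same function of its own block of traffic, which gives the independence claims. Its increments are bounded, so its final norm is at most $A\delta T\sigma+C$. Since $n\ge T/(6\ell)$ and $\delta T\sigma\ge1$, we get $|\hat u^{(s)}|\le CA\sigma$.

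Let $\tau\le n$ be the number of increments that the counter accepts. If $A\ge\max_U|u|$, freezing requires a centered partial sum to exceed $A\sqrt T$ in norm. Doob's inequality gives $\mathbb P(\tau<n)\le C/A^2$. By Wald's identity, $u'=u\,\mathbb E\tau/n$, so $|u'-u|\le C/A^2$. ∎

## Appendix B: Proof of Lemma 3

Draw the reward sequence of each activity in advance. Let $I_{a,s}$ be its index after $s$ observations, and let $\Delta_a=\sup_s(r_a-I_{a,s})^+$. Lemma 9.3 of [17] states that, for this index and 1-subgaussian noise, $\mathbb P(\Delta_a>x)\le15/(Tx^2)$ for all $x>0$. Integrating gives $\mathbb E\Delta_a\le C/\sqrt T$.

Since $x(t)$ maximizes $\hat r(t)\cdot x$ on $P^\circ$,

$$
\mathrm{OPT}(\theta^\circ)-r\cdot x(t)\le C\sum_a\Delta_a+\sum_a(\hat r_a(t)-r_a)^+x_a(t).
$$

By (2), the conditional mean number of jobs on activity $a$ is at least $x_a(t)/2$ for small $\delta$. At most $C_0$ jobs use $a$ while its index is based on any given sample count. Therefore

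$$
\begin{aligned}
\mathbb E\sum_{t\le T_1}(\hat r_a(t)-r_a)^+x_a(t)
&\le2C_0\sum_{s=0}^{C_0T}\mathbb E(I_{a,s}-r_a)^+\\
&\le C+C\sum_{s=1}^{C_0T}\frac{1+\sqrt{\log^+(T/s)}}{\sqrt s}\le C\sqrt T .
\end{aligned}
$$

Summing the first inequality over $t$, taking expectations and dividing by $T_1$ proves the lemma. ∎

## Appendix C: Proof of Lemma 4

For each coordinate $e$ that varies with $u$, set
$$
\psi_{e,t}=\frac{\xi_e(t)-\mathbb E_{u_0}\xi_e(t)}{\operatorname{Var}_{u_0}\xi_e(t)}.
$$
Under $u_0$, these variables are independent, centered and bounded by a constant. For a complex vector $w$, define

$$
L(w)=\prod_{e,t}(1+\delta w_e\psi_{e,t}),\qquad F(w)=\mathbb E_{u_0}[X_aL(w)].
$$

A law on two given points is determined by its mean. Hence $L(u-u_0)$ is the likelihood ratio of the traffic, and $F(u-u_0)=\mathbb E_uX_a$.

For complex $z$ and real $\psi$,
$$
|1+z\psi|^p\le\exp\big(p\,\mathrm{Re}(z)\psi+p|z|^2\psi^2/2\big).
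$$
Hoeffding's lemma then gives $\mathbb E_{u_0}|1+z\psi_{e,t}|^p\le\exp(Cp^2|z|^2)$. By independence, $\|L(w)\|_p\le\exp(Cs^2|w|^2)$.

Let $p'$ be the conjugate exponent of $p$. Since $0\le X_a\le C_0T$,
$$
\|X_a\|_{p'}\le B(C_0T/B)^{1/p}\le3B.
$$
Hölder's inequality gives $|F(w)|\le CB$ for $|w|\le1/s$.

By Cauchy's estimate on complex lines through the origin, the homogeneous part of $F$ of degree $k$ is at most $CB(s|w|)^k$ in absolute value. When $s\operatorname{diam}U\le1/2$, summing over $k\ge m$ shows that the Taylor polynomial of degree $m-1$ has error at most $C_mBs^m$ on $U$. ∎

## Appendix D: Proof of Lemma 5

For a vector $y$, let $Sy$ list its row sums, its idle coordinates, and $(Wy)_k$ for the tight constraints $k$. The conditions in (1) depend only on $Sy$.

If $y\in Y(0)$, then $x^\circ+\varepsilon y\in P^\circ$ for small $\varepsilon>0$. Idle flows vanish and tight constraints bind throughout $P^\circ$, so $Sy=0$.

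Now let $y(\cdot)$ be $1$-feasible. Since $U$ is bounded, $y(u)$ violates the conditions defining $Y(0)$ by at most a constant. By Hoffman's bound, it lies within a constant distance of $Y(0)$. Hence $\sup_{u\in U}|Sy(u)|\le C$.

Let $\mathcal E$ be the given space, and choose a $(1/n)$-feasible map $y_n\in\mathcal E$ for each $n$. The functions $Sy_n$ form a bounded sequence in the finite-dimensional space $S\mathcal E$ of functions on $U$. A subsequence converges uniformly to $Sy$ for some $y\in\mathcal E$. This $y$ satisfies (1) at every $u\in U$. ∎
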